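# The Simulation Cost of Approximating the Bayes-Optimal Regret with Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much simulation is needed to come within a factor $\rho$ of the Bayes-optimal regret in a bandit with $A$ arms, horizon $T$ and mean rewards in $[0,1]$. The joint prior is arbitrary, and the model is accessed only through an exact posterior simulator. Let $4\le\rho\le A$ and $x=A/\rho$. We construct a nested simulation policy whose regret is at most $\rho$ times the optimum plus any $\eta\in(0,1)$, and which makes at most
$$\mathrm{poly}(A,T,1/\eta)\,\exp\big(O(x\log(2x)\log(2+T/A))\big)$$
simulator calls. Conversely, for $A\ge12$ and $T\ge A/4$, every policy with this guarantee needs $\lfloor 2^{x/32}/(128A)\rfloor$ calls in the worst case. The exponent is therefore $A/\rho$, up to logarithmic factors and terms. For the expected number of suboptimal pulls, with $T\ge A/4$ polynomial in $A$, the bounds are closer: the best ratio to the optimum plus one that polynomially many calls can guarantee lies between $\Omega(A/\log A)$ and $O(A\log\log A/\log A)$. Discounted regret is also treated.

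**Keywords:** Multi-Armed Bandits, Bayesian Computation, Nested Simulation, Competitive Ratio, Query Complexity

## 1 Introduction

When the arms of a discounted Bayesian bandit are independent, it is optimal to pull an arm with the largest Gittins index (Gittins, 1979). Planning then reduces to one optimal stopping problem per arm. Baas, Boucherie and Braaksma (2023) used this reduction to obtain near-optimal policies for models whose posterior can only be sampled. Their method applies the nested simulation scheme of Chen and Goldberg (2026), and it trades accuracy against the depth of nesting.

The models that call for posterior sampling often have dependent arms. Treatments in a trial may share a dose–response curve, a baseline, or the hyperparameters of a random effect. The index theorem does not apply to such models, and the random effects bandit of Baas et al. shares no parameters between its arms. This paper asks what simulation can achieve once independence is dropped.

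Three kinds of guarantee are available in the literature. Sparse sampling (Kearns, Mansour and Ng, 2002) is near-optimal for every prior, but its cost is exponential in the horizon. Thompson sampling is cheap and has Bayesian regret $O(\sqrt{AT\log A})$ for every prior (Russo and Van Roy, 2016), but this bound makes no comparison with the best policy for the prior at hand. Such a comparison was initiated by Guha and Munagala (2014), who counted *mistakes*, that is, pulls of an arm other than the best one. Sellke and Valiant (2026) proved their conjecture that Thompson sampling makes at most twice the optimal expected number of mistakes. That theorem assumes independent arms, for which one posterior draw per pull thus gives a constant ratio.

For dependent arms, we show that the ratio falls only in inverse proportion to the logarithm of the simulation budget, and that this rate is attained up to logarithmic factors. All results assume an exact posterior simulator and losses in $[0,1]$. The precise parameter ranges are collected in Section 5.

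1. Theorem 1 attains any ratio $4\le\rho\le A$, with an arbitrarily small additive error, at a cost exponential in $A/\rho$ times logarithms. In particular, for each fixed $\varepsilon>0$, ratio $\max(4,\varepsilon A)$ has polynomial cost.
2. Theorem 2 removes the horizon from the exponent when mistakes are counted, $\rho$ is at least a large multiple of $\log T$, and the benchmark is the optimum plus one.
3. Theorem 3 shows that, for $T\ge A/4$, no simulation scheme avoids the exponential dependence on $A/\rho$, whatever its depth of nesting.

The main step is to confine planning to about $(A/\rho)\log(2+T/A)$ choices, each among about $A/\rho$ options, while losing only a factor $\rho$. This must be done although the posterior cost of each arm changes by unbounded factors as data arrive. A single random threshold serves both purposes. It equalises the expected cost of the arms under consideration, and it ensures that a choice is needed only when many arms double their sample sizes together.

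Several ingredients come from earlier work.

- Selection with probability inversely proportional to cost goes back to the vertex cover algorithm of Pitt (1985). Ma and Tzamos (2023) use such rates to stop a supermartingale.
- Replaying one policy on the stored observations of another is used by Sellke and Valiant (2026). Geometric batches appear in Auer, Cesa-Bianchi and Fischer (2002).
- Trading an approximation ratio against exponential time is known for deterministic subset problems (Cygan, Kowalik and Wykurz, 2009; Esmer et al., 2022). There, costs are fixed and nothing is learned.
- The phase argument in Theorem 2 is in the style of Im, Nagarajan and van der Zwaan (2016).
- Theorem 3 combines a hidden-set argument, as in Svitkina and Fleischer (2011), with the polynomials of Shamir (1979).

Section 2 describes the model, and Section 3 contains two preliminary lemmas. Section 4 presents the policies, their guarantees and the lower bound. Section 5 combines these into the trade-off between simulation and regret, and Section 6 discusses what remains open. Longer proofs are in Appendix A, and Appendix B lists the notation.

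## 2 Bayesian multi-armed bandit with dependent arms

A parameter $\theta$ in a Borel space $\Theta$ is drawn from a prior $\Pi$. Given $\theta$, the outcomes $O^a_n$, for $a\in[A]=\{1,\dots,A\}$ and $n\in\mathbb N$, are independent, and $O_n^a$ has law $P_\theta^a$ on a Borel space. The $n$-th pull of arm $a$ reveals $O_n^a$. No product structure is imposed on $\Pi$.

Each pull of arm $a$ incurs a loss $\Delta_a(\theta)\in[0,1]$, which need not be observed. Two choices are of main interest.

- **Regret.** The reward is a function of the outcome and has mean $\mu_a(\theta)\in[0,1]$. The loss is $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$.
- **Mistakes.** One arm $I(\theta)$ is designated as best. The loss is $\Delta_a=\mathbb I(a\ne I(\theta))$.

A *history* $h$ is a finite list of arms and their outcomes. Its length is $|h|$, and it contains $n_a(h)$ pulls of arm $a$. A policy $\pi$ selects the arms $a_1,a_2,\dots$ from the history, possibly at random. The horizon $N\ge1$ has a known law and is independent of everything else. We define
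$$L(\pi)=\mathbb E\Big[\sum_{t=1}^N\Delta_{a_t}(\theta)\Big],\qquad L^*=\inf_\pi L(\pi).\tag{1}$$
Taking $N=T$ gives the finite-horizon criterion, and $\mathbb P(N\ge t)=\gamma^{t-1}$ gives the discounted one. The infimum is over all policies, with full knowledge of the model and unlimited computation. It may be restricted to deterministic policies, since a randomised policy is a mixture of these. For discounted regret and independent arms, $L^*$ is the regret of the Gittins index policy.

**Assumption 1.** A simulator is available which, on input $h$, returns a fresh draw $\theta'\sim\Pi(\cdot\mid h)$, the vector $(\Delta_a(\theta'))_a$, and one outcome from each $P^a_{\theta'}$. The input may be a hypothetical history. On an impossible history the simulator may return an error.

A *sampling-based policy* knows $A$ and the law of $N$, and learns about the model only from its pulls and its simulator calls. Its cost is the worst-case number of calls over the whole run. For the policies below, the number of arithmetic operations is at most $\mathrm{poly}(A,T)$ times the stated bound on calls.

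Simulator draws carry no information about the true $\theta$ beyond the history. Hence, if $h$ is the current history,
$$\mathbb E[\Delta_a(\theta)\mid h,\ N,\ \text{all draws and randomisation so far}]=D_a(h):=\int\Delta_a\,d\Pi(\cdot\mid h).\tag{2}$$

## 3 Preliminaries

### 3.1 Replaying a policy

Fix a deterministic policy $\pi$, and run it on the same array $(O_n^a)$ as the policy under study. Let $N_a^\pi$ be the number of its first $N$ pulls that go to arm $a$, so that
$$L(\pi)=\mathbb E\Big[\sum_aN_a^\pi\Delta_a(\theta)\Big].$$
Given a history $h$ of the policy under study, replay $\pi$ on the outcomes in $h$ until it requests an outcome that $h$ does not contain. The arm of this request is the *pending arm* $b(h)$. It is a function of $h$.

**Lemma 1.** *If $|h|<N$ and $b=b(h)$, then $N_b^\pi\ge n_b(h)+1$.*

*Proof.* The replay uses at most $|h|$ outcomes, so the missing request is among the first $|h|+1\le N$ pulls of $\pi$. It is pull number $n_b(h)+1$ of arm $b$. ∎

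### 3.2 Simulation approximation

Consider a Markov decision process on a Borel space with $k$ actions, which terminates after at most $K\ge1$ decisions. Its only cost is a terminal cost in $[0,1]$, which can be read from the terminal state. A *generator* samples the next state for any given state and action.

**Lemma 2 (Multilevel planning).** *For each $\xi\in(0,1)$ there is a randomised decision rule whose expected cost, from any initial state, exceeds the optimum by at most $\xi$. It makes at most $\xi^{-3}(1024k)^{3K}$ generator calls.*

The proof is given in Appendix A. It applies multilevel Monte Carlo (Giles, 2008) recursively, in the spirit of Beck et al. (2023) and Syed and Wang (2023). What matters here is that the power of $1/\xi$ does not grow with $K$.

## 4 Approximation of the Bayes-optimal policy

In Sections 4.1 and 4.2 we assume $N\le T$ almost surely, unless stated otherwise. Fix $r\in[A]$ and put $k=\lceil A/r\rceil$. Partition the arms into nonempty groups $G_1,\dots,G_k$ of size at most $r$. For $\eta\in(0,1)$ let
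$$m=\lceil16A^3T^4/\eta^2\rceil,\qquad K=1+\Big\lfloor\frac Ar\log_2\Big(1+\frac TA\Big)\Big\rfloor .\tag{3}$$
To *double* an arm that has been pulled $n_a$ times means to pull it $n_a+1$ more times. This doubles $n_a+1$.

**Grouped look-ahead policy (GLP)**

**Approximation I: restriction of the choices.** The policy works in rounds. A round that starts from history $h$ has three steps.

1. Let $\hat D_a$ be the average of $\Delta_a$ over $m$ simulator calls at $h$. Define the *prices* $\hat c_a=(n_a(h)+1)\hat D_a$. Let $z=\min_a\hat c_a$, and let $C$ consist of the $r$ cheapest arms, with ties broken by index.
2. Draw $U$ uniformly from $(0,1)$ and put $F=\{a:U\hat c_a\le z\}$.
3. If $F\subseteq C$, double every arm in $F$. Otherwise the round is a *decision*: choose a group $G_g$, and double every arm in $F\cap(C\cup G_g)$.

Arms are doubled in order of index, and the run is cut off at $T$ pulls. We regard it as continuing to $T$ pulls even if $N<T$, since later pulls do not affect (1). Every round doubles a cheapest arm, so there are at most $T$ rounds.

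**Approximation II: simulation.** The choices of group form a Markov decision process with $k$ actions. The state at a decision consists of $h$, $C$, $F$ and the number of earlier decisions. After $T$ pulls, a draw $\theta'$ from the final posterior gives the terminal cost
$$\frac1T\sum_{t=1}^T\mathbb P(N\ge t)\,\Delta_{a_t}(\theta')\in[0,1].\tag{4}$$
Under any decision rule, the expectation of (4) is $1/T$ times the loss (1) of the resulting policy. A generator is obtained by carrying out the rounds with simulated outcomes, one pull at a time, until the next decision or the end. One generator call uses at most $T(m+1)+1$ simulator calls. The GLP chooses its groups by Lemma 2, with $\xi=\eta/(2T)$.

### 4.1 Finite-time regret bounds

We first bound the number of decisions (Lemma 3), and then the loss caused by Approximation I (Lemma 4). Together with Lemma 2, these give the main guarantee (Theorem 1).

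**Lemma 3.** *However the groups are chosen, a run contains at most $K$ decisions.*

*Proof.* At a decision, $F$ contains an arm outside $C$. Every arm in $C$ is at least as cheap as that arm, so $C\subseteq F$. Each decision before the last therefore completes at least $r$ doublings.

Suppose arm $a$ has been doubled $j_a$ times when the last decision starts. Then $\sum_a(2^{j_a}-1)<T$. Concavity of the logarithm gives $\sum_aj_a\le A\log_2(1+T/A)$. Hence there are at most $K-1$ earlier decisions. ∎

Given a deterministic policy $\pi$, the *guided rule* chooses the group that contains the pending arm $b(h)$, where $h$ is the history at the start of the round. This rule is used only in the analysis.

**Lemma 4 (Restriction error bound).** *Under the guided rule, the loss is at most $4rL(\pi)+\eta/2$.*

*Proof.* Consider a round that starts from $h$. Put $b=b(h)$, let $G$ be the group of $b$, and define
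$$c_a=(n_a(h)+1)D_a(h),\qquad e=\max_a|\hat c_a-c_a|.$$
Condition on $h$ and on the prices, and let $p_a$ be the conditional probability that $a\in F$. Then
$$p_a\hat c_a=z\qquad\text{for every }a.\tag{5}$$
Indeed, $p_a=z/\hat c_a$ if $\hat c_a>0$, and otherwise both sides of (5) vanish.

Whether or not the round is a decision, the arms to be doubled are those in $F\cap(C\cup G)$. The set $C\cup G$ has at most $2r$ elements and does not depend on $U$. By (2) and (5), the conditional expected loss of the complete round is
$$\sum_{a\in C\cup G}p_ac_a\le2r(z+e)=2r(p_b\hat c_b+e)\le2r\,p_bc_b+4re.\tag{6}$$

We sum (6) over the rounds that start with $|h|<N$. These rounds contain all of the first $N$ pulls. By (2),
$$\mathbb E\sum_{\text{rounds}}p_bc_b=\mathbb E\sum_{\text{rounds}}\mathbb I(b\in F)\,(n_b(h)+1)\,\Delta_b(\theta).\tag{7}$$
Fix an arm $a$. It is doubled in each round with $b=a\in F$. The values of $n_a(h)+1$ in these rounds are therefore distinct powers of two. By Lemma 1 each is at most $N_a^\pi$, so their sum is at most $2N_a^\pi$. Thus (7) is at most $2L(\pi)$.

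Finally, $n_a(h)+1\le T$, and each $\hat D_a$ is unbiased with variance at most $1/(4m)$. Hence $\mathbb E[e\mid h]\le T\sqrt{A/(4m)}$. Over at most $T$ rounds, the last term of (6) contributes at most $2rT^2\sqrt{A/m}\le\eta/2$. ∎

**Theorem 1 (Regret bound for arbitrary priors).** *Let Assumption 1 hold, with losses in $[0,1]$ and $N\le T$. For every $r\in[A]$ and $\eta\in(0,1)$,*
$$L(\mathrm{GLP})\le4r\,L^*+\eta .$$
*With $k=\lceil A/r\rceil$ and $K$ as in (3), the GLP makes at most $O(A^3T^8\eta^{-5})\,(1024k)^{3K}$ simulator calls. The implied constant is absolute.*

*Proof.* For every deterministic $\pi$, the guided rule is a decision rule for the process of Approximation II. By Lemma 4, the optimal expected terminal cost of that process is at most $(4rL^*+\eta/2)/T$.

By Lemma 3, the process has at most $K$ decisions. Lemma 2, applied conditionally on the first decision state, shows that the GLP exceeds the optimal cost by at most $\eta/(2T)$. Multiplying by $T$ gives the bound on the loss.

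There are at most $(2T/\eta)^3(1024k)^{3K}$ generator calls, each using $O(Tm)$ simulator calls. The real rounds use at most $Tm$ further calls. ∎

**Corollary 1 (Discounted loss).** *Let $\mathbb P(N\ge t)=\gamma^{t-1}$ with $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Then a sampling-based policy attains the bounds of Theorem 1 with $T=\lceil H\log(2H/\eta)\rceil$.*

*Proof.* Run the GLP for the horizon $\min(N,T)$ with tolerance $\eta/2$, and pull arm 1 afterwards. Truncating the horizon does not increase $L^*$. The later pulls cost at most $H\gamma^T\le\eta/2$. ∎

### 4.2 Bounds for the number of mistakes

When mistakes are counted, all arms but one have posterior loss at least $1/2$. This allows a depth of nesting that does not depend on $T$.

**Phased GLP.** Put $m=AT^2$. Phase $i=0,1,\dots$ has parameters
$$B_i=2^i,\qquad\ell_i=\lceil B_i/k\rceil,\qquad K_i=64\min(B_i,k).$$
In each round of phase $i$, compute $\hat D_a$ from $m$ simulator calls, and let $a^\circ$ minimise it. With probability $\hat D_{a^\circ}/(r\ell_i)$ the round is a decision: choose a group, and pull each of its arms $\ell_i$ times. Otherwise pull $a^\circ$ once. The phase ends after the pulls of its $K_i$-th decision, and the run ends after $N$ pulls.

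Within a phase, the groups are chosen by Lemma 2 with $\xi=1/8$. The terminal cost is 1 if the next phase starts, and 0 if the run ends first. The state consists of the history $h$ and the number of decisions made in the phase. The generator draws $N$ conditionally on $N>|h|$ and simulates the rounds.

**Theorem 2 (Mistake bound with a horizon-free exponent).** *Let Assumption 1 hold, let the loss count mistakes, and let $N\le T$. For every $r\in[A]$, the phased GLP has loss at most*
$$\big(4096\,r+16\lceil\log_2T\rceil\big)(L^*+1).$$
*It makes at most $O(AT^4)\,(1024k)^{192k}$ simulator calls, where $k=\lceil A/r\rceil$.*

The proof is given in Appendix A. If a competing policy makes at most $B_i$ mistakes, the guided rule spends only a small share of its $K_i$ decisions on suboptimal pending arms. This yields a recursion for the probability of reaching each phase, which is then summed against the costs of the phases.

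### 4.3 Lower bound on the number of simulations

**Theorem 3 (Exponential simulation cost).** *Let $A\ge12$, $s\in[A]$ and $\mathbb P(N\ge A/4)\ge1/2$. Let $\pi$ be a sampling-based policy that makes at most*
$$Q\le\frac{2^{s/2}}{64A}$$
*simulator calls. Then there is a model with finite $\Theta$, in which one arm has reward 1 and all others have reward 0, such that*
$$L^*\le s\qquad\text{and}\qquad L(\pi)\ge A/16.$$

Regret and mistakes coincide in this model. The condition on $N$ holds for every fixed horizon $T\ge A/4$ and for every discount factor $\gamma\ge1-1/A$.

The proof is given in Appendix A. The outcomes of a hidden set of $s$ arms determine the best arm, so a policy that knows the set loses at most $s$. The simulator betrays the set only through two parameters whose outcomes agree on all of it. Distinct parameters agree on at most half of the arms, which makes such pairs exponentially rare.

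## 5 Application to the trade-off between simulation and regret

Let $Q(A,T,\rho)$ be the smallest cost of a sampling-based policy whose regret at horizon $T$ is at most $\rho(L^*+1)$ in every $A$-armed model. Define $Q_{\rm mis}(A,T,\rho)$ in the same way for mistakes.

**Corollary 2 (Simulation–regret trade-off).** *There is an absolute constant $c$ with the following property. Let $A\ge12$, $T\ge A/4$ and $4\le\rho\le A$, and put $x=A/\rho$. Then*
$$\frac{x}{32}-\log_2(128A)\ \le\ \log_2\big(1+Q(A,T,\rho)\big)\ \le\ c\Big[x\log(2x)\log\Big(2+\frac TA\Big)+\log(AT)\Big].\tag{8}$$
*The same bounds hold for $Q_{\rm mis}$. For $Q_{\rm mis}$, the factor $\log(2+T/A)$ can be omitted when $\rho\ge c\log T$.*

*Proof.* For the upper bound, apply Theorem 1 with $\eta=1/2$ and $r=\lfloor\rho/4\rfloor\ge\rho/8$. Then $k\le9x$ and $K\le9x\log_2(2+T/A)$.

For the last assertion, take $c$ so large that $\rho\ge c\log T$ implies $\rho\ge\max(8192,32\lceil\log_2T\rceil)$. Apply Theorem 2 with $r=\lfloor\rho/8192\rfloor$, for which $k=O(x)$.

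For the lower bound, let $s=\lceil x/16\rceil-2$. If $s\le0$, the left side of (8) is negative. Otherwise $\rho(s+1)<A/16$, and Theorem 3 shows that more than $2^{s/2}/(64A)\ge2^{x/32}/(128A)$ calls are needed. ∎

**Example 1 (Ratios that are powers of $A$).** Let $A/4\le T\le A^{O(1)}$. For fixed $\alpha\in(0,1)$, Corollary 2 gives
$$Q(A,T,A^\alpha)=\exp\big(A^{1-\alpha+o(1)}\big).$$
Any constant ratio $\rho\ge4$ costs $\exp(A^{1+o(1)})$ calls, for regret and for mistakes. With independent arms, ratio 2 for mistakes costs only $T$ calls (Sellke and Valiant, 2026).

**Example 2 (Polynomial budgets).** For fixed $\varepsilon\in(0,1]$ and $\rho=\varepsilon A\ge4$, the cost is polynomial in $A$ and $T$. Now let $A/4\le T\le A^{O(1)}$. By (8), polynomial cost forces $\rho=\Omega(A/\log A)$. Taking $x$ of order $\log A/\log\log A$ shows that
$$\rho=O\Big(\frac{A\log\log A}{\log A}\Big)$$
is attained at polynomial cost for mistakes. The same ratio is attained for regret when $T=O(A)$.

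**Remark 1 (Approximate posterior sampling).** Suppose each call is within total variation distance $\delta$ of an exact call. Coupling the calls one at a time shows that a policy with at most $Q$ calls and $N\le T$ incurs an additional loss of at most $TQ\delta$. The upper bounds therefore persist, with an extra $\eta$, when $\delta\le\eta/(TQ)$. For a Markov chain sampler that converges geometrically, uniformly in the history, this requires $O(\log(TQ/\eta))$ steps per call.

## 6 Discussion and conclusion

We have shown that, for arbitrary joint priors and black-box posterior simulation, a factor $\rho$ over the Bayes-optimal regret costs a number of simulations exponential in $A/\rho$, up to the logarithms in (8). The nested simulation in the GLP has depth $K$, and its ratio is of order $1+A\log(2+T/A)/K$. As in the index approximation of Baas et al. (2023), the guarantee improves in inverse proportion to the depth, but here it does so without an index theorem.

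The two sides of (8) do not match exactly. It remains open whether the factor $\log(2x)$ is necessary, and whether the factor $\log(2+T/A)$ can be removed for regret. The upper bounds do not cover ratios below 4.

The constants are large, and we make no claim about practical running times. The lower bound uses an artificial model and concerns simulator access only. It leaves room for much cheaper policies in structured families, such as random effects models with a few shared hyperparameters.

## Appendix A: Proofs

### Proof of Lemma 2

Let $v(\sigma)\in[0,1]$ be the optimal cost from state $\sigma$. At a nonterminal state, $v(\sigma)=\min_gq(\sigma,g)$, where $q(\sigma,g)=\mathbb E[v(\sigma')]$ and $\sigma'$ is the state that follows action $g$.

Let $u$ be the least integer with $16^u\ge64k$, so that $64^u\le(1024k)^{3/2}$. Put $\kappa=2^{17}k^{5/2}$.

Define estimators $\hat v_j$ recursively. Let $\hat v_0=0$. For $j\ge1$, let $\hat v_j=v$ at terminal states. At any other state, put $J=j+u$ and
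$$\hat q_j(\sigma,g)=\sum_{l=1}^J\frac1{32^{J-l}}\sum_{i=1}^{32^{J-l}}\big(\hat v_l(\sigma'_{l,i})-\hat v_{l-1}(\sigma'_{l,i})\big),\qquad\hat v_j(\sigma)=\min_g\hat q_j(\sigma,g).$$
The $\sigma'_{l,i}$ are independent generator draws for $(\sigma,g)$, and each recursive evaluation uses fresh randomness.

We claim that, at a state with at most $d$ decisions left, $\mathbb E|\hat v_j-v|^2\le16^{-j}$ and computing $\hat v_j$ takes at most $\kappa^d64^j$ calls. This is clear for $d=0$ and for $j=0$. Assume it for $d-1$, and let $j\ge1$.

The mean of $\hat q_j(\sigma,g)$ telescopes to $\mathbb E[\hat v_J(\sigma')]$, so its squared bias is at most $16^{-J}$. Its variance is at most
$$\sum_{l=1}^J\frac{(4^{-l}+4^{1-l})^2}{32^{J-l}}=25\cdot16^{-J}\sum_{l=1}^J2^{l-J}\le50\cdot16^{-J}.$$
Therefore
$$\mathbb E\max_g|\hat q_j(\sigma,g)-q(\sigma,g)|^2\le51k\cdot16^{-J}\le16^{-j},\tag{9}$$
which gives the error bound. The number of calls is at most
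$$k\sum_{l=1}^J32^{J-l}\big(1+\kappa^{d-1}64^l+\kappa^{d-1}64^{l-1}\big)\le4k\,\kappa^{d-1}64^{J}\le\kappa^d64^j .$$
This proves the claim.

Let $j$ be the least integer with $4^{-j}\le\xi/(2K)$. At each decision, choose an action $\hat g$ that minimises a fresh copy of $\hat q_j(\sigma,\cdot)$. By (9),
$$\mathbb E[q(\sigma,\hat g)-v(\sigma)\mid\sigma]\le2\cdot4^{-j}\le\xi/K.$$
These gaps telescope in expectation, so the total excess cost is at most $\xi$. Since $K^4\le8^K$, the total number of calls is at most
$$K\kappa^K(8K/\xi)^3\le\xi^{-3}(1024k)^{3K}.\qquad∎$$

### Proof of Theorem 2

Fix a deterministic policy $\pi$, and let $M=\sum_{a\ne I(\theta)}N_a^\pi$ be its number of mistakes. Let $u_i$ be the probability that phase $i$ starts with fewer than $N$ pulls made. In particular $u_0=1$.

In each round put $e=\max_a|\hat D_a-D_a(h)|$. There are at most $T$ rounds, and $\mathbb E[e\mid h]\le\sqrt{A/(4m)}\le1/T$. The expected sum of $e$ over the rounds is therefore at most 1, also when conditioned on the start of a phase. The parameters satisfy
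$$64B_i\le\ell_iK_i\le128B_i.\tag{10}$$

**Step 1: the cost of a phase.** Consider a round of phase $i$, and let $p=\hat D_{a^\circ}/(r\ell_i)$. Its conditional expected number of mistakes is at most
$$D_{a^\circ}(h)+p\,r\ell_i\le2r\ell_i\,p+e.$$
The expected sum of $p$ over the phase is the expected number of its decisions, which is at most $K_iu_i$. By (10), the loss of the phased GLP is at most
$$256\,r\,\Sigma+1,\qquad\text{where }\Sigma=\sum_{i\ge0}2^iu_i.\tag{11}$$

**Step 2: the guided rule.** Condition on the event that phase $i$ starts, and on the history at that time. Write $\mathbb P'$ and $\mathbb E'$ for the conditional law and expectation, and drop the index $i$. The law of $M$ under $\mathbb P'$ does not depend on the rule used in the phase.

Suppose the phase is run with the guided rule, which always chooses the group of the pending arm $b$. Let $X_1$ count its decisions with $b=a^\circ$, and let $X_2$ count those with $b\ne a^\circ$.

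Every round with $b=a^\circ$ pulls $b$, unless the run ends during that round. The pairs $(b,n_b(h)+1)$ in these rounds are therefore distinct. By Lemma 1, each corresponds to one of the first $N$ pulls of $\pi$. So at most $M$ of these rounds have $b\ne I(\theta)$, and (2) gives
$$\mathbb E'X_1=\frac1{r\ell}\,\mathbb E'\sum_{\text{rounds}}\mathbb I(b=a^\circ)\hat D_b\le\frac{\mathbb E'M+1}{r\ell}.\tag{12}$$

The numbers $1-\hat D_a$ sum to one, and the largest is that of $a^\circ$. Hence $b\ne a^\circ$ implies $1\le2\hat D_b\le2D_b(h)+2e$. Let $W\le K$ count the decisions with $b\ne I(\theta)$. By (2),
$$\mathbb E'X_2\le2\,\mathbb E'W+2.\tag{13}$$

Suppose group $G_g$ is chosen in $w_g\ge1$ of these $W$ decisions. At the last of them, the pending arm is a suboptimal arm of $G_g$ that has already been pulled at least $(w_g-1)\ell$ times. Lemma 1 gives
$$\sum_{g:\,w_g\ge1}\big((w_g-1)\ell+1\big)\le M.$$
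Thus $W\le M$ and $W\le k+M/\ell$. On $\{M\le B\}$ it follows that $W\le\min(B,2k)\le K/32$. Therefore
$$\mathbb E'W\le K/32+K\,\mathbb P'(M>B).\tag{14}$$

The next phase can start only if $X_1+X_2=K$. By Markov's inequality, (10), (12)–(14) and $K\ge64$, this has probability at most
$$\frac7{64}+2\,\mathbb P'(M>B)+\frac{\mathbb E'M}{64rB}.$$

**Step 3: summation.** By Lemma 2, the rule actually used increases this probability by at most $1/8$. Integrating over the event that phase $i$ starts gives
$$u_{i+1}\le\frac{u_i}4+2\,\mathbb P(M>2^i)+\frac{\mathbb EM}{64\,r\,2^i}.$$
Completing phase $i$ takes at least $\ell_iK_i\ge64\cdot2^i$ pulls. Hence $u_{i+1}=0$ for $i\ge J:=\lceil\log_2T\rceil$.

Multiply the recursion by $2^{i+1}$ and sum over $0\le i<J$. Using $\sum_i2^i\,\mathbb I(M>2^i)\le2M$, we obtain
$$\Sigma\le1+\frac\Sigma2+8\,\mathbb EM+\frac{J\,\mathbb EM}{32r}.$$
By (11), the loss is at most $512r+1+(4096r+16J)\,\mathbb EM$. Since $\mathbb EM=L(\pi)$, taking the infimum over $\pi$ proves the bound on the loss.

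There are at most $J+1$ phases. By Lemma 2 and $K_i\le64k$, each makes at most $512(1024k)^{192k}$ generator calls. A generator call uses at most $T(m+1)$ simulator calls, and the real rounds use at most $Tm$. This gives the stated cost. ∎

### Proof of Theorem 3

**Step 1: the models.** Let $p>2^A$ be a prime, and identify the arms with distinct elements of the field $\mathbb F_p$. Let $d=\lfloor A/2\rfloor$. Let $\Theta$ be the set of polynomials over $\mathbb F_p$ of degree at most $d$, with the uniform prior. Distinct elements of $\Theta$ agree on at most $A/2$ arms.

For a set $S\subseteq[A]$ of size $s$ and a map $\varphi:\mathbb F_p^S\to[A]$, define the *label* $y(\theta)=\varphi(\theta|_S)$. Every pull of arm $a$ returns
$$\big(\theta(a),\ \mathbb I(a=y(\theta))\big),$$
and the second coordinate is the reward. A policy that knows $(S,\varphi)$ can pull the arms of $S$, compute $y(\theta)$, and pull that arm from then on. Hence $L^*\le s$.

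Choose $S$ uniformly, and then $\varphi$ uniformly. Let $n=\lceil A/4\rceil$. Since $A\ge12$, we have $n\le d$ and $n/A\le5/16$. We will show that, with probability at least $1/2$, the first $n$ pulls of $\pi$ are all suboptimal. As $N$ is independent and $\mathbb P(N\ge n)\ge1/2$, the average of $L(\pi)$ over $(S,\varphi)$ is then at least $n/4\ge A/16$. Some choice of $(S,\varphi)$ therefore proves the theorem.

**Step 2: the simulator.** The first coordinates in a history $h$ determine a set $\Theta_h$ of consistent polynomials. Its rewards determine a set $Y_h\subseteq[A]$ of consistent labels. Neither set depends on $(S,\varphi)$.

If either set is empty, the simulator returns an error. Otherwise it goes through $\Theta_h$ in uniformly random order and evaluates labels until it finds $\theta$ with $y(\theta)\in Y_h$. It returns this $\theta$, together with the losses and outcomes determined by $\theta$ and $y(\theta)$. If there is no such $\theta$, it returns an error. This samples the posterior exactly.

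**Step 3: an ideal experiment.** Let $\theta^*$ be the true parameter. In the ideal experiment, the rewarding arm $Y$ is uniform on $[A]$ and independent of $\theta^*$. Each polynomial receives an independent uniform label when the simulator first evaluates it. These labels are also independent of $Y$. We run $\pi$ for $n$ pulls. If it attempts more than $Q$ calls, we let it pull arm 1 from then on.

Let $\theta_1,\dots,\theta_Z$ be the distinct polynomials evaluated. In the real experiment, we may draw each value of $\varphi$ when it is first needed, starting with $\varphi(\theta^*|_S)=Y$. The two experiments can therefore be coupled so that they coincide unless, in the ideal one, two entries of the list
$$\theta^*,\theta_1,\dots,\theta_Z\tag{15}$$
have the same restriction to $S$. The ideal experiment is independent of $S$.

**Step 4: probabilities in the ideal experiment.** Let $Z_0=2^{s/2}/4$, so that $Z_0\ge16AQ$. We bound the probabilities of four events.

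- Each fresh label ends the current call with probability at least $1/A$. Thus $\mathbb EZ\le AQ$, and $\mathbb P(Z>Z_0)\le1/16$.
- The run depends on $\theta^*$ only through its values at the pulled arms. Given the run, $\theta^*$ is uniform on at least $p^{d+1-n}\ge p$ polynomials. So the probability that $Z\le Z_0$ and $\theta^*\in\{\theta_1,\dots,\theta_Z\}$ is at most $Z_0/p\le1/16$.
- Suppose that $Z\le Z_0$ and that the entries of (15) are distinct. They form at most $Z_0^2$ pairs. Each pair agrees on $S$ with probability at most $\binom ds\big/\binom As\le2^{-s}$. So some pair agrees on $S$ with probability at most $1/16$.
- Until $Y$ is pulled, the run coincides with one in which all real rewards are zero, and that run is independent of $Y$. So $Y$ is among the first $n$ pulls with probability at most $n/A\le5/16$.

These bounds sum to $1/2$. Outside the four events, the experiments coincide and the first $n$ pulls are suboptimal. ∎

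## Appendix B: Notation table

| Symbol | Definition | Defined in |
|---|---|---|
| $A,\ N,\ T$ | Number of arms, horizon, upper bound on the horizon | Sec. 2, 4 |
| $\Delta_a,\ D_a(h)$ | Loss of arm $a$ and its posterior mean | Sec. 2 |
| $n_a(h)$ | Number of pulls of arm $a$ in history $h$ | Sec. 2 |
| $L(\pi),\ L^*$ | Bayesian loss of $\pi$ and its optimal value | (1) |
| $N_a^\pi,\ b(h)$ | Pulls of arm $a$ by $\pi$, and the pending arm | Sec. 3.1 |
| $r,\ k,\ G_g$ | Maximal group size, number of groups, groups | Sec. 4 |
| $K$ | Bound on the number of decisions | Sec. 3.2, (3) |
| $\hat c_a,\ C,\ F$ | Prices, cheapest arms, arms below the random threshold | Sec. 4 |
| $B_i,\ \ell_i,\ K_i$ | Parameters of phase $i$ | Sec. 4.2 |
| $Q(A,T,\rho),\ Q_{\rm mis}(A,T,\rho)$ | Simulation cost of ratio $\rho$ for regret and for mistakes | Sec. 5 |
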